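# A Short Proof of the Soundness and Convergence of HSVI

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantee for heuristic search value iteration (HSVI): its bounds are always valid, and it returns a direct-control policy of regret at most $\epsilon$ within an explicit number of updates. The proof dispenses with uniform improvability. Each stored vector or point satisfies a Bellman inequality when it is created, and later updates can only add slack to that inequality. The theorem then follows by applying one elementary comparison three times. The resulting update count is smaller than the original one by at least a factor of $|\mathcal A||\mathcal O|$.

## 1 INTRODUCTION

Planners for partially observable Markov decision processes (POMDPs) usually have to settle for an approximate solution, so it matters whether they can certify its quality. HSVI [Smith and Simmons, 2004a] does this by tightening a lower and an upper bound until they nearly meet at the initial belief.

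The original analysis is organized around *uniform improvability*, the property that a full Bellman update moves a bound toward the optimal value at every belief. One establishes this for both initial bounds, shows that both local update operators preserve it, and then deduces statements about validity and about the returned policy.

Our proof works with the individual stored elements. A vector satisfies a Bellman inequality for *one action at every belief*. A point satisfies the reverse inequality for *every action at one belief*. Each inequality needs to be checked only once, and together they give soundness in two displayed lines. We do not need the Bellman operator to preserve convexity, a fixed-point theorem, or a separate proof that the initial bounds are valid.

The simplification is concentrated in the soundness argument. For termination we keep the idea of Smith and Simmons that every trial finishes a node, and obtain it from the same comparison that gives soundness.

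Sections 2 and 3 fix the model and the algorithm, and Section 4 contains the proof. Section 5 uses two small POMDPs to explain two corrections to the original presentation, one to an intermediate claim and one to the printed pruning test.

## 2 POMDP BACKGROUND

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,o)$, rewards $R(s,a)$, a discount $0<\gamma<1$, and an initial belief $b_0$. Beliefs are probability vectors on $\mathcal S$, and $e_s$ is the belief concentrated on $s$. The probability of an observation and the successor belief $\tau(b,a,o)$ are determined by

$$\Pr(o\mid b,a)\,\tau(b,a,o)(s')=O(s',a,o)\sum_s T(s,a,s')\,b(s).$$

Sums and maxima involving $\tau(b,a,o)$ range over observations of positive probability. Write $R(b,a)=\sum_s b(s)R(s,a)$, and for a function $V$ on beliefs put

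$$Q^V(b,a)=R(b,a)+\gamma\sum_o\Pr(o\mid b,a)\,V(\tau(b,a,o)),\qquad HV(b)=\max_a Q^V(b,a).$$

Since an average is at most a maximum, any two functions $F,G$ satisfy

$$Q^F(b,a)-Q^G(b,a)\;\le\;\gamma\max_o\,(F-G)(\tau(b,a,o)).\tag{1}$$

In particular, $Q^V$ is monotone in $V$.

A *policy* $\pi$ maps beliefs to actions, and a *plan* $\sigma$ maps observation histories to actions. Their expected discounted rewards from $b$ are $J^\pi(b)$ and $J^\sigma(b)$, both at most $\max|R|/(1-\gamma)$ in absolute value. Define

$$V^*=\sup_\sigma J^\sigma,\qquad \operatorname{regret}(\pi,b)=V^*(b)-J^\pi(b).$$

A policy started at a fixed belief follows some plan, so $J^\pi\le V^*$. Each $J^\sigma$ is linear in $b$, so $V^*$ is convex. Conditioning on the first observation gives

$$J^\pi(b)=Q^{J^\pi}(b,\pi(b)),\qquad V^*\le HV^*,\tag{2}$$

where the inequality holds because the remainder of a plan is again a plan.

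## 3 THE HSVI ALGORITHM

This section restates the algorithm of [Smith and Simmons, 2004a]. Ties may be broken arbitrarily throughout.

### 3.1 REPRESENTATION AND INITIALIZATION

HSVI stores a finite set $\Gamma$ of vectors $\alpha$, each labeled with an action $a_\alpha$, and a finite set $\Upsilon$ of belief/value points $(b_i,v_i)$. They define

$$\underline V(b)=\max_{\alpha\in\Gamma}\alpha\cdot b,\qquad \bar V(b)=\min\Big\{\sum_i\lambda_iv_i:\ \lambda\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_ib_i=b\Big\}.$$

Let $\operatorname{width}(b)=\bar V(b)-\underline V(b)$. At belief $b$, the *direct-control policy* plays the label of a vector that maximizes $\alpha\cdot b$.

Initially $\Gamma$ holds one constant vector. Its entries equal $\underline R=\max_a\min_sR(s,a)/(1-\gamma)$, and its label is a maximizing action. The initial points are $(e_s,V_{\rm MDP}(s))$ for $s\in\mathcal S$, where $V_{\rm MDP}$ solves the fully observable problem:

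$$V_{\rm MDP}(s)=\max_a\Big[R(s,a)+\gamma\sum_{s'}T(s,a,s')V_{\rm MDP}(s')\Big].$$

The initial bounds are thus $\underline V_0\equiv\underline R$ and $\bar V_0(b)=V_{\rm MDP}\cdot b$.

### 3.2 LOCAL UPDATES

An update at $b$ adds the point $(b,H\bar V(b))$ to $\Upsilon$. It also chooses, for each $a$ and $o$, a vector $\beta_{a,o}\in\Gamma$ that is maximal at $\tau(b,a,o)$. Any member of $\Gamma$ will do if $o$ has probability zero. It then forms

$$\beta_a(s)=R(s,a)+\gamma\sum_{o,s'}\beta_{a,o}(s')\,O(s',a,o)\,T(s,a,s')$$

and adds to $\Gamma$ a vector $\beta_a$ that maximizes $\beta_a\cdot b$, with label $a$. By the definition of $\tau$, every belief $x$ satisfies

$$\beta_a\cdot x=R(x,a)+\gamma\sum_o\Pr(o\mid x,a)\,\beta_{a,o}\cdot\tau(x,a,o)\;\le\;Q^{\underline V}(x,a),\tag{3}$$

with equality at $x=b$.

An update may be followed by *pruning*. We allow any deletion that leaves the functions $\underline V$ and $\bar V$ unchanged. This covers vectors dominated by a retained vector. It also covers points with $\bar V(b_i)<v_i$, since no minimizing combination uses them. (Section 5.2 discusses the pruning test as originally printed.) Thus $\underline V$ never falls and $\bar V$ never rises.

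### 3.3 FORWARD EXPLORATION

The nodes of the search tree are action/observation histories starting from $b_0$. A node of depth $t$ with belief $b$ has

$$\operatorname{excess}(b,t)=\operatorname{width}(b)-\epsilon\gamma^{-t},$$

and is *finished* if its excess is at most zero. A *trial* starts at the root. From an unfinished node it moves to the child given by

$$a^*\in\operatorname*{argmax}_aQ^{\bar V}(b,a),\qquad o^*\in\operatorname*{argmax}_o\,\Pr(o\mid b,a^*)\operatorname{excess}(\tau(b,a^*,o),t+1).$$

On reaching a finished node, it updates the earlier nodes of its path, deepest first.

HSVI($\epsilon$) runs trials while the root is unfinished, and then returns the direct-control policy. AnytimeHSVI runs until interrupted, setting $\epsilon=\zeta\operatorname{width}(b_0)$ before each trial for a fixed $0<\zeta<1$.

## 4 THEORETICAL RESULTS

Let $m=|\mathcal A||\mathcal O|$ and $W=\|\bar V_0-\underline V_0\|_\infty$.

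**Theorem.**

- *Soundness.* At every stage of HSVI or AnytimeHSVI, the current direct-control policy $\pi$ satisfies
$$\underline V\le J^\pi\le V^*\le\bar V$$
at all beliefs. Hence $\operatorname{regret}(\pi,b)\le\operatorname{width}(b)$ for every $b$.

- *Convergence.* For every $\epsilon>0$, HSVI($\epsilon$) terminates with $\operatorname{regret}(\pi,b_0)\le\epsilon$. If $W\le\epsilon$, it makes no updates. Otherwise, with $t_{\max}=\lceil\log_\gamma(\epsilon/W)\rceil$, the number of updates is at most
$$\sum_{t=0}^{t_{\max}-1}(t+1)\,m^t.$$

This count is less than $u_{\max}/m$, where $u_{\max}=t_{\max}(1+m+\dots+m^{t_{\max}})$ is the bound of Smith and Simmons.

### 4.1 THE STORED INEQUALITIES

**Lemma.** At every stage,

$$\alpha\cdot b\le Q^{\underline V}(b,a_\alpha)\qquad\text{for each }\alpha\in\Gamma\text{ and every belief }b,\tag{4}$$

$$v_i\ge Q^{\bar V}(b_i,a)\qquad\text{for each }(b_i,v_i)\in\Upsilon\text{ and every action }a.\tag{5}$$

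*Proof.* The left sides are fixed. The right side of (4) never falls, and that of (5) never rises. So it is enough to check each element when it is created.

A new vector satisfies (4) by (3), and a new point satisfies (5) by definition. The initial vector satisfies (4) because $\underline R\le R(b,a_\alpha)+\gamma\underline R$. The initial points satisfy (5) because, by linearity of $\bar V_0$, the equation defining $V_{\rm MDP}$ reads $V_{\rm MDP}(s)=H\bar V_0(e_s)$. ∎

### 4.2 SOUNDNESS

Fix a stage of the algorithm. All four functions in the theorem are bounded, so the suprema below are finite.

*Lower bound.* Let $\delta=\sup(\underline V-J^\pi)$. At any $b$, apply (4) to the vector that $\pi$ selects. Together with (2) and (1), this gives

$$\underline V(b)-J^\pi(b)\;\le\;Q^{\underline V}(b,\pi(b))-Q^{J^\pi}(b,\pi(b))\;\le\;\gamma\delta.$$

Thus $\delta\le\gamma\delta$, and so $\delta\le0$.

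*Upper bound.* Let $\delta'=\sup(V^*-\bar V)$. At a stored point $(b_i,v_i)$, choose $a$ maximizing $Q^{V^*}(b_i,a)$. By (2), (5) and (1),

$$V^*(b_i)-v_i\;\le\;Q^{V^*}(b_i,a)-Q^{\bar V}(b_i,a)\;\le\;\gamma\delta'.$$

For any $b$, take weights $\lambda$ attaining $\bar V(b)$. Convexity gives $V^*(b)\le\sum_i\lambda_iV^*(b_i)\le\bar V(b)+\gamma\delta'$. Thus $\delta'\le\gamma\delta'$, and so $\delta'\le0$. ∎

### 4.3 CONVERGENCE

If $W\le\epsilon$, the root is finished at the start, so suppose $W>\epsilon$. Widths never increase. Hence a finished node stays finished, and nodes of depth $t\ge t_{\max}$ are always finished, because there $W\le\epsilon\gamma^{-t}$.

Each trial therefore has a last unfinished node, with some belief $b$ and depth $t<t_{\max}$. Its chosen child is finished and has the largest weighted excess, so all its children under $a^*$ are finished.

The first update of the trial is made at this node. It adds a point at $b$ with value $Q^{\bar V}(b,a^*)$. By the equality case of (3), it also adds a vector whose value at $b$ is at least $Q^{\underline V}(b,a^*)$. Here $\underline V$ and $\bar V$ are the bounds before the update. By (1), the new width at $b$ is at most

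$$Q^{\bar V}(b,a^*)-Q^{\underline V}(b,a^*)\;\le\;\gamma\cdot\epsilon\gamma^{-(t+1)}=\epsilon\gamma^{-t}.$$

The node is now finished for good. Charge the $t+1$ updates of the trial to it. No node is charged twice, and there are at most $m^t$ nodes of depth $t$. This proves termination and the stated count. At termination $\operatorname{width}(b_0)\le\epsilon$, so soundness gives the regret bound. ∎

### 4.4 REMARKS

The proof is complete, and neither remark below is used in it.

- *Uniform improvability is a corollary.* Inequality (4) gives $\underline V\le H\underline V$, and (5) gives $H\bar V(b_i)\le v_i$. Since $H$ preserves piecewise linear convex functions [Hauskrecht, 2000, Theorem 2], it follows that $H\bar V\le\bar V$.

- *The upper bound need not be convex.* Beyond initialization, we used only that $\bar V(b)$ is the value of some convex combination of stored points representing $b$, that $\bar V(b_i)\le v_i$, and that $\bar V$ never rises. The proof therefore applies unchanged to the sawtooth interpolation of [Hauskrecht, 2000, Smith and Simmons, 2005], which admits at most one non-corner point in each combination.

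## 5 TWO SMALL PROBLEMS

Both problems have one observation and $\gamma=1/2$.

### 5.1 DIRECT CONTROL

Section 4 of [Smith and Simmons, 2004a] asserts that direct control achieves any uniformly improvable lower bound. In that generality the assertion fails.

Take one state and two actions, *idle* with reward 0 and *work* with reward 1. Let $\Gamma$ contain only $\alpha=1$, labeled *idle*. This is the exact value of idling once and working afterward. The bound is uniformly improvable, since $\underline V=1$, $H\underline V=3/2$ and $V^*=2$. But direct control idles forever and earns 0.

A proof must therefore use information about the labels. Inequality (4) supplies it, and shows that HSVI never produces this set.

### 5.2 PRUNING

The original paper prints the test for a dominated point as $H\bar V(b_i)<v_i$. We read it as $\bar V(b_i)<v_i$, because literal deletion under the printed test makes the convergence claim false.

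Take two states, redrawn uniformly at every step, and let $b_0$ be uniform. The two actions guess the current state, and a correct guess earns 1 while a wrong one earns 0. Then $V_{\rm MDP}\equiv2$ and $V^*(b_0)=1$.

The first update adds $(b_0,3/2)$, which exceeds the 10% growth that triggers pruning. Now $H\bar V$ equals $7/4$ at both corners and $5/4$ at $b_0$, so the printed test deletes every point. If the corners are exempt, each upper-bound update is undone at once, and HSVI($\epsilon$) never stops for $\epsilon<1$.

One could also keep the printed test and *replace* $v_i$ by $H\bar V(b_i)$. That operation preserves (5) and does not raise $\bar V$, so our proof covers this reading too.

## 6 RELATED WORK

The closest work is [Smith and Simmons, 2004a], the source of the algorithm, the theorem, and the strategy of counting finished nodes. It lists the steps of its analysis and defers the proofs to a report [Smith and Simmons, 2004b]; see also [Smith, 2007]. We were unable to consult the full texts of the report and the thesis, so our comparison is with the published list of steps. That list uses uniform improvability in the sense of [Zhang and Zhang, 2001]. For the upper bound, this requires comparing $H\bar V$ with $\bar V$ over the whole simplex after each insertion. Our proof makes the comparison only at stored points, where it holds by construction.

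Another familiar route is induction on the statement $V^*\le\bar V$. It needs an inductive step based on the convexity of $V^*$, and a separate base case showing that full observability gives an upper bound [Astrom, 1965]. Section 4.2 covers both with one argument, because the initial points satisfy the same inequality as all later ones.

Detailed analyses of HSVI also exist for stochastic games [Horák et al., 2023, Buffet et al., 2020], where termination requires an additional packing argument. To extract strategies, Horák et al. use *max-justified* value functions, which satisfy a vector-by-vector condition of the same kind as (4). They treat validity of the bounds and performance of the strategies separately. Here the single estimate $\underline V\le J^\pi$ gives both for the lower bound.

Our other ingredients also have precedents. Viewing a backed-up vector as an action followed by older vectors underlies the controllers of [Hansen, 1998]. Upper bounds obtained from convexity and Bellman equations at finitely many beliefs appear in [Lovejoy, 1991, Hauskrecht, 2000, Poupart et al., 2011]. The step $\delta\le\gamma\delta$ is the standard discounting argument [Puterman, 1994]. Our contribution is to show that (4) and (5), with monotonicity of the bounds, are the only invariants the full HSVI theorem needs.

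## 7 CONCLUSION

The guarantees of HSVI follow from applying inequality (1) to three pairs of functions. The pair $(\underline V,J^\pi)$ shows that direct control achieves the lower bound, $(V^*,\bar V)$ validates the upper bound, and $(\bar V,\underline V)$ shows that each trial finishes a node. The first two applications make no reference to the search heuristics, so they hold for any planner that uses the same initialization and local updates.
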